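# Optimal Parameter Transfer in Multi-Task Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task gradient descent (MTGD) solves related strongly convex subproblems together and mixes their parameters along the way. Bai, Gupta and Ong argued that this transfer improves an upper bound on the error, provided it stops at a time that depends on unknown problem data. This paper determines how much transfer can gain. We define an effective condition number $\kappa(r)$ for each error level $r$. With a self-terminating transfer rule, MTGD reduces the error from $R$ to $\epsilon$ in $O(\int_{\epsilon/4}^R\kappa(r)\,dr/r)$ iterations. An accelerated method replaces $\kappa$ by $\sqrt\kappa$. At an additive cost independent of $\epsilon$, it needs neither the similarity nor the strong convexity of the subproblems. We prove that both bounds are optimal up to absolute constants, for every number $N\ge2$ of subproblems. On a class of Pareto multi-task problems where independent gradient descent can have error of order $t^{-1/2}$ after $t$ iterations, the two methods have errors $O(t^{-1})$ and $O(t^{-2})$.

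## I. Introduction

Multi-task learning fits one model to several losses. When the losses conflict, no model is best for all of them, and one asks for a family of Pareto optimal models [4], [5]. A standard route is to scalarize the losses with $N$ weight vectors [6]. This gives $N$ subproblems, and subproblems with nearby weights tend to have nearby solutions.

Bai, Gupta and Ong [1] exploit this with MTGD, in which each subproblem averages its parameters with those of the others at every gradient step. Their main theorem says that, under a condition on the time $T_0$ at which transfer stops, the error has a smaller upper bound than without transfer. It does not quantify the gain, give a usable rule for $T_0$, or say whether another use of transfer would do better.

We answer these questions through one function $\kappa(r)$, the condition number that transfer can achieve while its bias stays below $r$. It never exceeds the usual condition number. Write

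$$\mathcal C_p(\epsilon,R)=\int_\epsilon^R\kappa(r)^p\,\frac{dr}{r}.$$

We make three contributions.

- We give a transfer rule that meets all the conditions of [1] on the transfer coefficients and stops by itself. It contracts the actual error at every step, at least at the worst-case rate of gradient descent. It needs $O(\mathcal C_1(\epsilon/4,R))$ iterations (Theorem 1).
- We give an accelerated method whose cost is governed by $\mathcal C_{1/2}$. It chooses the transfer strength itself, given only the smoothness constant and the neighborhood graph (Theorem 2).
- We prove matching lower bounds on the path graph, which is the natural neighborhood graph for two losses. No schedule of scalar transfer coefficients improves on $\mathcal C_1$, even one chosen with full knowledge of the problem. No deterministic first-order method improves on $\mathcal C_{1/2}$ (Theorem 3).

Section II reviews earlier work, and Section III defines $\kappa(r)$. Section IV presents the methods and proves the theorems. Section V works out examples, and Section VI concludes.

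## II. Background

### A. Multi-Task Gradient Descent

MTGD was introduced in [2], developed further in [3], and applied to Pareto learning in [1]. For subproblems $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ it reads

$$\theta_i^{t+1}=\sum_{j=1}^N M^t_{ij}\theta_j^t-\alpha\nabla f_i(\theta_i^t).\tag{1}$$

Theorem 1 of [1] assumes strongly convex, $L$-smooth subproblems whose Hessians differ, a step size $\alpha<1/(2L)$, and

$$M^t_{ij}=M^t_{ji}\ge0,\qquad \sum_jM^t_{ij}=1,\qquad M^t_{ii}\ge\tfrac12,\tag{2}$$

with $M^t=I$ for $t>T_0$. It also permits different coefficients for different coordinates. Our coefficients are scalars, as in the experiments of [1].

Let $\theta^*$ stack the minimizers $\theta_i^*$, and put $r_t=\|\theta^t-\theta^*\|$. The proof in [1] rests on the recursion

$$r_{t+1}\le\eta_1r_t+\|(I-M^t)\theta^*\|,\tag{3}$$

whose last term is estimated through $b_0=\max_{i,j}\|\theta_i^*-\theta_j^*\|$. This is compared with the bound $r_{t+1}\le\eta_2r_t$ for gradient descent. Here $\eta_1$ and $\eta_2$ are the spectral radii of the iteration with and without transfer. Comparing two upper bounds does not order the actual errors, as Section V-A shows.

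### B. Coupled and Personalized Learning

With a fixed matrix, (1) is gradient descent on an objective with a Laplacian penalty [7]. Diffusion methods for such objectives are studied in [8]. Lower bounds and optimal or near-optimal algorithms for minimizing them appear in [9], [10], which are the closest complexity results to ours. There the penalty is given and the target is the penalized minimizer. Our target is the minimizer of each subproblem, and the penalty is only a means of reaching it sooner.

The methods of [11]–[13] share this target. Their gain comes from reducing sampling noise, whereas the gain studied here is present with exact gradients. Path-following and path-learning methods [14], [15] reduce the total work for a parametric family of problems. We count parallel rounds, as [1] does. We know of no earlier matching bounds for the gain from transfer in this setting.

### C. Regularization, Restarts and Lower Bounds

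Several of our tools are known. Projected gradient descent benefits from curvature restricted to a constraint set [16], and the bias estimate (5) below is a conditional stability argument in the manner of [17]. Our inner solver is FISTA [18]. Guessing a condition number and checking the resulting progress appears in [19], and it is combined with continuation in a penalty parameter in [20].

Parameter-free methods for unknown curvature or growth are developed in [21]–[24]. They minimize one fixed objective. The additional difficulty here is that the right penalty is unknown, and the bias caused by a wrong one is not observed.

Our lower bounds build on the tridiagonal quadratic and the resisting oracle of [25], [26].

## III. Preliminaries

### A. Casting Transfer as Added Curvature

Each $f_i$ is twice continuously differentiable and strongly convex, with $\nabla^2f_i\preceq LI$. Put $F(\theta)=\sum_if_i(\theta_i)$. In one *round*, every subproblem evaluates its value and gradient at one point. A *first-order method* may compute anything between rounds.

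Neighborhoods are described by a graph with weights $w_{ij}\ge0$ and Laplacian $\Delta$. Matrices of size $N\times N$ act blockwise on $\mathbb R^{dN}$, and

$$\|v\|_\Delta^2=v^T\Delta v=\sum_{i<j}w_{ij}\|v_i-v_j\|^2 .$$

Throughout, $b>0$ is any number with $\|\theta^*\|_\Delta\le b$.

For $\tau\ge0$, the matrix $I+\tau\Delta$ is strictly diagonally dominant with nonpositive off-diagonal entries, so its inverse is nonnegative. The inverse is also symmetric with unit row sums, and can therefore serve as a transfer matrix.

**Definition 1 (Curvature Profile).** *A profile is a continuous, concave, nondecreasing function $\sigma:[0,L]\to(0,L]$ such that*

$$\nabla^2F(\theta)+\beta\Delta\succeq\sigma(\beta)I\qquad\text{for all }\theta\text{ and all }\beta\in[0,L].\tag{4}$$

*We write $\mu=\sigma(0)$.*

This adds no assumption to those of [1]. The largest function satisfying (4) is an infimum of affine functions of $\beta$ with slopes in $[0,\|\Delta\|]$. It is positive by strong convexity, and it is at most $L$ because $\Delta$ vanishes on vectors with equal blocks. Hence it is a profile.

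Let $\hat\theta_\beta$ minimize $\Phi_\beta=F+\frac\beta2\|\cdot\|_\Delta^2$. Strong convexity and $\Phi_\beta\ge F(\theta^*)$ give

$$\tfrac12\sigma(\beta)\|\hat\theta_\beta-\theta^*\|^2\le\Phi_\beta(\theta^*)-\Phi_\beta(\hat\theta_\beta)\le\tfrac12\beta b^2 .$$

The bias of transfer with strength $\beta$ therefore satisfies

$$\|\hat\theta_\beta-\theta^*\|\le\rho(\beta):=b\sqrt{\beta/\sigma(\beta)}.\tag{5}$$

### B. Recasting Curvature as a Function of the Error

Since $\sigma$ is concave and $\mu>0$, the ratio $\sigma(\beta)/\beta$ is strictly decreasing. Thus $\rho$ is continuous and strictly increasing, with $\rho(0)=0$.

**Definition 2 (Effective Condition Number).** *For $r>0$ let*

$$B(r)=\max\{\beta\in[0,L]:\rho(\beta)\le r\},\qquad \xi(r)=\sigma(B(r)),\qquad\kappa(r)=L/\xi(r).$$

The function $\kappa$ is nonincreasing and takes values in $[1,L/\mu]$. We also write $\chi(\beta)=\sqrt{L/\sigma(\beta)}$. For $Q\ge1$, concavity and monotonicity of $\sigma$ give

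$$\chi(\beta/Q)\le\sqrt Q\,\chi(\beta),\qquad\rho(\beta)\le\sqrt Q\,\rho(\beta/Q).\tag{6}$$

If $\beta\le B(r)$, then $\beta b^2/r^2\le\sigma(\beta)\le\xi(r)$. If $\beta>B(r)$, both inequalities are reversed. In either case

$$\min\{\xi(r),\beta b^2/r^2\}\le\sigma(\beta)\le\max\{\xi(r),\beta b^2/r^2\}.\tag{7}$$

## IV. Optimal Transfer and its Theoretical Analysis

### A. Faster Convergence by Self-Terminating Transfer

Our first rule transfers only while the models disagree more than the solutions can. Let $\tau_t$ be the least $\tau\ge0$ with $\|(I+\tau\Delta)^{-1}\theta^t\|_\Delta\le b$. It exists because the left side is continuous in $\tau$ and tends to zero. Set

$$M^t=\tfrac12\big(I+(I+\tau_t\Delta)^{-1}\big).\tag{8}$$

These matrices satisfy (2). The rule uses $b$, but not the profile.

**Theorem 1.** *Let $0<\alpha\le1/(2L)$. From any starting point, iteration (1) with rule (8) satisfies*

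$$r_{t+1}^2\le(1-\alpha\mu)^2r_t^2-\frac\alpha6\max_{0\le\beta\le L}\big\{(\sigma(\beta)-\mu)r_t^2-8\beta b^2\big\},\tag{9}$$

*where the maximum is nonnegative. If $r_0\le R$ and $0<\epsilon\le R$, then $r_t\le\epsilon$ for all*

$$t\ge\frac{24}{\alpha L}\,\mathcal C_1(\epsilon/4,R).$$

*If $b>\|\theta^*\|_\Delta$, then $M^t=I$ for all large $t$.*

*Proof.* Fix $t$ and put

$$e=\theta^t-\theta^*,\qquad p=(I+\tau_t\Delta)^{-1}\theta^t,\qquad u=\theta^t-p=\tau_t\Delta p,\qquad v=p-\theta^*.$$

Then $e=u+v$ and $\|v\|_\Delta\le2b$. Either $\tau_t=0$ or $\|p\|_\Delta=b$, so

$$\langle u,v\rangle=\tau_t\big(\|p\|_\Delta^2-p^T\Delta\theta^*\big)\ge0 .$$

Hence $\langle u,e\rangle\ge\|u\|^2$.

Let $G=\int_0^1\nabla^2F(\theta^*+se)\,ds-\mu I$ and $\eta=1-\alpha\mu$. Then $0\preceq G\preceq(L-\mu)I$, and the next error is $\eta e-\alpha Ge-u/2$. Therefore

$$r_{t+1}^2\le\eta^2r_t^2-2\eta\alpha\,e^TGe-\eta\|u\|^2+2\alpha^2(L-\mu)\,e^TGe+\tfrac12\|u\|^2 .$$

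Since $\alpha(L-\mu)\le\eta-\frac12$, this gives

$$r_{t+1}^2\le\eta^2r_t^2-\alpha S,\qquad S=e^TGe+(L-\mu)\|u\|^2 .$$

Fix $\beta$ and let $a=\sigma(\beta)-\mu\in[0,L-\mu]$. By (4), $G+\beta\Delta\succeq aI$. Thus

$$ar_t^2\le2a\|v\|^2+2a\|u\|^2\le2v^TGv+8\beta b^2+2(L-\mu)\|u\|^2\le6S+8\beta b^2,$$

where the last step uses $v^TGv\le2e^TGe+2(L-\mu)\|u\|^2$. This proves (9). The choice $\beta=0$ shows that the maximum is nonnegative.

Now take $\beta=B(r_t/4)$, for which $8\beta b^2\le\xi(r_t/4)r_t^2/2$. Since $\eta^2+\alpha\mu/6\le1$, (9) yields

$$r_{t+1}^2\le\big(1-\alpha\xi(r_t/4)/12\big)r_t^2 .$$

Suppose $r_t>\epsilon$. For each $s<t$, monotonicity of $\kappa$ gives

$$\mathcal C_1(r_{s+1}/4,r_s/4)\ge\kappa(r_s/4)\ln(r_s/r_{s+1})\ge\alpha L/24 .$$

Summing over $s$ shows that $\mathcal C_1(\epsilon/4,R)>t\alpha L/24$, which proves the iteration bound.

Finally, $\theta^t\to\theta^*$ by (9). If $b>\|\theta^*\|_\Delta$, then eventually $\|\theta^t\|_\Delta\le b$ and $\tau_t=0$. ∎

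For quadratic subproblems and their largest profile, the worst error of independent gradient descent over starting points at distance $R$ is exactly $(1-\alpha\mu)^tR$. By (9), the worst error with transfer is never larger. It is strictly smaller for every $t\ge1$ whenever the maximum in (9) is positive at $r_0=R$.

### B. Accelerated Transfer without Prior Knowledge

We now add momentum and remove the need to know $b$. An *epoch* of length $K$ and strength $\beta$ starts from $z^0=x^0$ and $a_0=0$. For $j=0,\dots,K-1$ it computes

$$\begin{aligned}
a_{j+1}&=\tfrac12\Big(1+\sqrt{1+4a_j^2}\Big),\qquad y^j=x^j+(z^j-x^j)/a_{j+1},\\
x^{j+1}&=(I+\beta\Delta/L)^{-1}\big(y^j-\nabla F(y^j)/L\big),\\
z^{j+1}&=x^j+a_{j+1}(x^{j+1}-x^j).
\end{aligned}$$

This is FISTA applied to $\Phi_\beta$. Each step uses one round and one transfer. The epoch returns $x^K$ and its *displacement*

$$D=\max\{\|x^K-x^0\|,\|z^K-x^0\|\}.$$

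For an integer $q\ge1$, the *trial* $(x,\beta,K,q)$ runs $2q+1$ consecutive epochs from $x$, with displacements $D_0,\dots,D_{2q}$. It *passes* if $D_{2q}\le4^{1-2q}D_0$. Its *weight* is $Kq$, and it uses at most $3Kq$ rounds.

**Lemma 1.** *Let $x^+$ be the end point of the trial $(x,\beta,K,q)$, and let $Q=2^q$.*

*(a) If $K\ge8\chi(\beta)$, the trial passes.*

*(b) If the trial passes, then $\|x^+-\hat\theta_\beta\|\le\dfrac{8\chi(\beta)}{KQ^2}\|x-\hat\theta_\beta\|$.*

*(c) In all cases, $\|x^+-\theta^*\|^2\le\|x-\theta^*\|^2+3qK^2\beta b^2/L$.*

*Proof.* The proximal gradient inequality [18, Lemma 2.3] states that, for every $u$,

$$\Phi_\beta(x^{j+1})\le\Phi_\beta(u)+\tfrac L2\big(\|y^j-u\|^2-\|x^{j+1}-u\|^2\big).$$

Given $w$, apply it with $u=x^j+(w-x^j)/a_{j+1}$. Convexity and the identity $a_{j+1}^2-a_{j+1}=a_j^2$ give, by induction,

$$\frac{2a_j^2}{L}\big(\Phi_\beta(x^j)-\Phi_\beta(w)\big)+\|z^j-w\|^2\le\|x^0-w\|^2 .\tag{10}$$

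Also $j/2\le a_j\le j$, and $x^K$ is a convex combination of $z^1,\dots,z^K$.

Take $w=\theta^*$. Since $\Phi_\beta(x^j)-\Phi_\beta(\theta^*)\ge-\beta b^2/2$, one epoch raises the squared distance to $\theta^*$ by at most $K^2\beta b^2/L$. This proves (c).

Take $w=\hat\theta_\beta$, and let $d_i$ be the distance to $\hat\theta_\beta$ at the start of epoch $i$. By (10), all points $z^j$ of that epoch lie within $d_i$ of $\hat\theta_\beta$. Hence

$$d_{i+1}\le d_i,\qquad d_i-d_{i+1}\le D_i\le2d_i .$$

Strong convexity and (10) also give

$$\frac{K^2}{4\chi(\beta)^2}\,d_{i+1}^2\le d_i^2-\|z^K-\hat\theta_\beta\|^2\le\min\{d_i^2,\,2d_iD_i\}.\tag{11}$$

If $K\ge8\chi(\beta)$, then $d_{i+1}\le d_i/4$. So $D_0\ge\frac34d_0$ and $D_{2q}\le2\cdot4^{-2q}d_0$, which proves (a). If the trial passes, then $D_{2q}\le8Q^{-4}d_0$, and (11) with $i=2q$ gives (b). ∎

Algorithm 1 first holds the strength fixed and then lowers it. While short epochs pass the test, it lowers the strength in large jumps. The jumps shrink as the epochs grow. Tying the size of a jump to the length of its test is what avoids a logarithmic overhead.

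**Algorithm 1: Annealed Multi-Task Transfer**

```text
Input: starting point θ⁰, smoothness L, Laplacian Δ,
       initial strength β₀ (default β₀ = L)
for T = 1, 2, 4, ...                              (one "run")
    x ← θ⁰;  β ← β₀
    for phase = 1, 2
        K ← 1;  W ← 0
        while W < 17T and K ≤ T
            Q ← 2T/K;  q ← log₂ Q
            β′ ← β in phase 1;  β′ ← β/Q in phase 2
            perform the trial (x, β′, K, q), ending at x⁺
            if it passes:  x ← x⁺;  β ← β′;  W ← W + Kq
            else:          K ← 2K
    output x
```

**Theorem 2.** *Let $\|\theta^0-\theta^*\|\le R$, $0<\epsilon\le R$ and $B(R)\le\beta_0\le L$. Put*

$$\bar R=\max\{R,\rho(\beta_0)\},\qquad\mathcal C=\mathcal C_{1/2}(\epsilon/80,\bar R).$$

*Within $8448\,\mathcal C$ rounds, Algorithm 1 outputs a point at distance at most $\epsilon$ from $\theta^*$. All later outputs have this accuracy as well.*

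The choice $\beta_0=B(R)$ gives $\bar R=R$. The default $\beta_0=L$ uses none of $\sigma$, $\mu$, $b$, $R$ and $\epsilon$. It also gives $\bar R=R$ when $R\ge\rho(L)$. Otherwise it adds at most $\sqrt{\kappa(R)}\ln(\rho(L)/R)$ to the integral, a term independent of $\epsilon$.

*Proof.* **Cost of a run.** A trial with $K=2^{-j}T$ has weight $(j+1)2^{-j}T\le T$. These weights sum over $j$ to at most $4T$. In one phase, the passing trials therefore weigh less than $18T$, and the failing trials at most $4T$. A run thus takes at most $132T$ rounds.

Since $\mathcal C\ge1$, the first run with $T\ge16\mathcal C$ has $T<32\mathcal C$. It ends within $264T\le8448\,\mathcal C$ rounds. It remains to prove that every run with $T\ge16\mathcal C$ is accurate.

Put $\delta=\epsilon/28$ and $\beta_*=256L\delta^2/(bT)^2$. Since $\ln(80/28)>1$, we have $\sqrt{\kappa(\delta)}\le\mathcal C\le T/16$. Hence $\beta_*b^2/\delta^2=256L/T^2\le\xi(\delta)$. By (7), for $\beta\in[0,L]$,

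$$\beta\ge\beta_*\ \Rightarrow\ \chi(\beta)\le T/16,\qquad\quad\beta\le\beta_*\ \Rightarrow\ \rho(\beta)\le\delta.\tag{12}$$

**Phase 1.** The hypotheses give $B(\bar R)=\beta_0$. So $\chi_0=\chi(\beta_0)$ satisfies

$$\chi_0\ln(80\bar R/\epsilon)\le\mathcal C\le T/16 .$$

By Lemma 1(a), $K<16\chi_0\le T$ throughout the phase, so it ends with $W\ge17T$. By Lemma 1(b), a passing trial multiplies the distance to $\hat\theta_{\beta_0}$ by at most $1/(4Q)\le2^{-q}$. The values of $q$ in the passing trials sum to at least

$$17T/(16\chi_0)\ge\log_2(80\bar R/\epsilon).$$

The initial distance is at most $2\bar R$ by (5). The phase therefore ends with $\|x-\hat\theta_{\beta_0}\|\le\epsilon/40\le\delta$.

**Phase 2 tracks the penalized minimizers.** Let $E(\beta)=\max\{\rho(\beta),\delta\}$. The inequality

$$\|x-\hat\theta_\beta\|\le E(\beta)\tag{13}$$

holds when the phase starts. Suppose it holds at some $\beta>\beta_*$, and the trial at $\beta'=\beta/Q$ passes. By (5) and (6),

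$$\|x-\hat\theta_{\beta'}\|\le3E(\beta)\le3\sqrt Q\,E(\beta').$$

By (6) and (12), $\chi(\beta')\le\sqrt Q\,T/16$. The factor in Lemma 1(b) is then at most $1/(4\sqrt Q)$, so (13) is preserved.

**Phase 2 cannot stop while $\beta>\beta_*$.** In this range, a trial with $K=T$ has $Q=2$ and $8\chi(\beta')\le T$, so it passes. Thus $K$ stays at most $T$. We must also show that $W<17T$. We first prove that, if $\beta_*<\beta_0$, then

$$\int_{\beta_*}^{\beta_0}\chi(u)\,\frac{du}{u}\le\frac{3T}{8}.\tag{14}$$

The definitions give $u=L\rho(u)^2/(b\chi(u))^2$. Where $\rho(u)\le\delta$, this implies $\chi(u)\le\frac T{16}\sqrt{\beta_*/u}$. That part of the integral is at most $T/8$.

On the remaining interval, $\rho$ and $\chi$ are Lipschitz, and the same identity gives

$$\chi\,\frac{du}u=2\chi\,\frac{d\rho}\rho-2\,d\chi .$$

Since $\chi(u)=\sqrt{\kappa(\rho(u))}$, this part is at most $2\mathcal C+2\sqrt{\kappa(\delta)}\le T/4$. This proves (14).

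Set aside the first two passing trials for each value of $K$. Together they weigh at most $8T$. We claim that every other passing trial, moving from $\beta$ to $\beta/Q$, has $K\le16\chi(u)$ for all $u\le\beta$.

This is clear for $K=1$. A value $K>1$ was reached because a trial of length $K/2$ failed at strength $\tilde\beta/(2Q)$, where $\tilde\beta$ was then the current strength. By Lemma 1(a), $K<16\chi(\tilde\beta/(2Q))$. After two passes, $\beta\le\tilde\beta/Q^2\le\tilde\beta/(2Q)$. The claim follows because $\chi$ is nonincreasing.

The weight of such a trial is therefore

$$Kq=\frac K{\ln2}\int_{\beta/Q}^\beta\frac{du}u\le\frac{16}{\ln2}\int_{\beta/Q}^\beta\chi(u)\,\frac{du}u .$$

These intervals do not overlap. They lie in $[\beta_*,\beta_0]$ as long as the current strength exceeds $\beta_*$. By (14), $W\le8T+6T/\ln2<17T$.

**The rest of the run.** We have shown that phase 2 reaches, or starts in, a state with $\beta\le\beta_*$ in which (13) holds. In that state $\|x-\theta^*\|\le2\delta$, by (5) and (12). Each later pass at least halves the strength, so the strengths of these passes sum to at most $\beta_*$. Since $qK^2\le T^2$, Lemma 1(c) bounds the final squared error by

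$$4\delta^2+3T^2\beta_*b^2/L=772\,\delta^2<\epsilon^2 .\qquad∎$$

### C. Limits of Multi-Task Transfer

In this subsection the graph is the path on $N\ge2$ vertices, scaled so that

$$\|v\|_\Delta^2=N^2\sum_{i<N}\|v_{i+1}-v_i\|^2 .$$

Let $\sigma$ be any positive, continuous, concave, nondecreasing function on $[0,L]$ with

$$\sigma(\beta)\le\min\{L/500,\ \sigma(0)+N^2\beta/500\}.\tag{15}$$

This condition restricts only constants. Since $\|\Delta\|\le4N^2$, the largest profile of any problem on the path satisfies (15) after division by $2000$. That division replaces $\kappa(r)$ by $2000\,\kappa(r/\sqrt{2000})$.

**Theorem 3.** *Let $b>0$ and $0<2^{10}\epsilon\le R$. Consider quadratic problems, in any dimension, with $\nabla^2f_i\preceq LI$, profile $\sigma$, $\|\theta^*\|_\Delta\le b$ and $\|\theta^*\|\le R$. Let $\theta^0=0$.*

*(a) There is such a problem on which iteration (1) has $r_t>\epsilon$ for all*

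$$t\le\frac{\mathcal C_1(2^{10}\epsilon,R)}{113\,\alpha L}.$$

*This holds for every $0<\alpha\le1/(2L)$ and every sequence of scalar coefficients satisfying (2).*

*(b) For every deterministic first-order method that uses at most $\mathcal C_{1/2}(2^{10}\epsilon,R)/13$ rounds, there is such a problem on which its output has error greater than $\epsilon$.*

The hard problem has one block of coordinates for each error level. Within a block, the direction of low curvature rotates from one subproblem to the next. The following lemma shows that this rotation produces the required profile. We will use the Cauchy–Schwarz bound

$$\sum_{i\le N-h}\|v_{i+h}-v_i\|^2\le(h/N)^2\|v\|_\Delta^2 .\tag{16}$$

**Lemma 2.** *Let $0\le\omega\le N$ and $u_i=(\cos(\omega i/N),\sin(\omega i/N))$. Let $u_i^\perp$ be $u_i$ rotated by a right angle. For $z\in(\mathbb R^2)^N$ put $y_i=\langle u_i^\perp,z_i\rangle$. Then, for $0\le\beta\le L$,*

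$$\min\{\beta\omega^2,L\}\,\|z\|^2\le240\big(L\|y\|^2+\beta\|z\|_\Delta^2\big).$$

*Proof.* Let $h=\lfloor N/\max\{2,\omega\}\rfloor\ge1$ and $\varphi=\omega h/N\le1$. Put $i'=i+h$ if $i+h\le N$, and $i'=i-h$ otherwise. This is a valid index because $h\le N/2$. The vectors $u_i^\perp$ and $u_{i'}^\perp$ make an angle $\varphi$, so

$$\tfrac13\varphi^2\|z_i\|^2\le(1-\cos\varphi)\|z_i\|^2\le y_i^2+\langle u_{i'}^\perp,z_i\rangle^2\le y_i^2+2y_{i'}^2+2\|z_i-z_{i'}\|^2 .$$

Each index occurs at most twice as $i'$, and each pair $\{i,i'\}$ occurs at most twice. Sum over $i$, and use (16) and $N/h\le4\max\{1,\omega\}$. This gives

$$\omega^2\|z\|^2\le240\max\{1,\omega^2\}\|y\|^2+12\|z\|_\Delta^2 .$$

Multiplying by $\min\{\beta,L/\max\{1,\omega^2\}\}$ finishes the proof. ∎

*Proof of Theorem 3.* **The chain.** Define

$$c_j=32\cdot4^j\epsilon,\quad R_j=2^{10}8^j\epsilon,\quad n_j=\Big\lfloor\tfrac12\sqrt{\kappa(R_j)}\Big\rfloor,\quad\omega_j=\min\{N,\sqrt{500}\,b/R_j\}.$$

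Let $J$ be the largest index with $2c_J\le R$, and let $n=\sum_{j=0}^Jn_j$. By (15), $\kappa\ge500$, so $n_j\ge\sqrt{\kappa(R_j)}/3>2$. Since $8R_J>R$, the intervals $[R_j,8R_j]$ for $0\le j\le J$ cover $[2^{10}\epsilon,R]$. Hence $\mathcal C_p(2^{10}\epsilon,R)\le\ln8\sum_{j\le J}\kappa(R_j)^p$, and

$$\frac{\mathcal C_{1/2}(2^{10}\epsilon,R)}{13}\le\frac n2,\qquad\frac{\mathcal C_1(2^{10}\epsilon,R)}{113}\le\frac16\sum_{j\le J}n_j^2 .\tag{17}$$

Split $\{1,\dots,n\}$ into consecutive blocks of lengths $n_J,n_{J-1},\dots,n_0$, in this order. If $k$ is the $l$-th index of block $j$, put

$$\gamma_k=1/n_j,\qquad x_k^*=\frac{c_j(1-\gamma_k)^l}{\sqrt{Nn_j}} .$$

The numbers $\gamma_k$ are nonincreasing and at most $1/2$. Also $(1-\gamma_k)^l\ge1/4$. It follows that $s_k=x_k^*/x_{k-1}^*\le1-\gamma_k$ for all $k\ge2$, including at the start of a block.

Let $\mathcal S$ be the set of indices of block $0$ with $l>n_0/2$. All of them exceed $n/2$, and

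$$N\sum_{k\in\mathcal S}(x_k^*)^2\ge c_0^2/32=32\epsilon^2 .\tag{18}$$

The quadratic

$$g(x)=\frac L8\Big[(x_1-x_1^*)^2+\sum_{k=2}^n(x_k-s_kx_{k-1})^2\Big]$$

is minimized at $x^*$. Its Hessian $A$ is tridiagonal with nonpositive off-diagonal entries. It satisfies $A\preceq LI$, and $Ax^*\ge0$ entrywise.

For $v\in\mathbb R^n$, put $v_0=0$, $\hat v_1=v_1$ and $\hat v_k=v_k-s_kv_{k-1}$ for $k\ge2$. Convexity of the square gives $v_k^2\le(1-\gamma_k)v_{k-1}^2+\hat v_k^2/\gamma_k$. With $\gamma_{n+1}=0$, we obtain

$$v^TAv=\frac L4\sum_k\hat v_k^2\ge\frac L4\sum_k\big[\gamma_k-\gamma_{k+1}(1-\gamma_{k+1})\big]v_k^2\ge\frac L4\sum_k\gamma_k^2v_k^2 .\tag{19}$$

The last step uses that $\gamma(1-\gamma)$ increases on $[0,1/2]$. For $k$ in block $j$, we have $L\gamma_k^2/4\ge\xi(R_j)$.

**The subproblems.** Let $U_1,\dots,U_n\in\mathbb R^{d\times2}$ have $2n$ orthonormal columns in total. For $k$ in block $j$, let $u_{i,k}$ be the vector $u_i$ of Lemma 2 with $\omega=\omega_j$. Define

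$$f_i(\theta_i)=g(x)+\frac L2\big(\|\theta_i\|^2-\|x\|^2\big),\qquad x_k=\langle U_ku_{i,k},\theta_i\rangle .$$

Then $\nabla^2f_i\preceq LI$ and $\theta_i^*=\sum_kx_k^*U_ku_{i,k}$. Since $\|u_{i+1,k}-u_{i,k}\|\le\omega_j/N$,

$$\|\theta^*\|^2\le\sum_{j\le J}c_j^2\le R^2,\qquad\|\theta^*\|_\Delta^2\le\sum_{j\le J}\omega_j^2c_j^2\le\frac{500\,b^2}{1024}\sum_{j\ge0}4^{-j}<b^2 .$$

To check (4), replace $A$ by the diagonal lower bound in (19). The quadratic form of $\nabla^2F+\beta\Delta$ then splits over the ranges of the $U_k$ and their orthogonal complement. On the complement it is at least $L$. For $k$ in block $j$, Lemma 2 and $\xi(R_j)\le L/2$ show that on the range of $U_k$ it is at least

$$\xi(R_j)+\min\{\beta\omega_j^2,L\}/500 .$$

This is at least $\sigma(\beta)$, by (7) and (15). So the problem belongs to the stated class for every choice of the $U_k$.

**Part (a).** Fix any such choice, and let $X_k^t=\max_i\|U_k^T\theta_i^t\|$. In (1), the vector $U_k^T\theta_i^t$ enters $U_k^T\theta_i^{t+1}$ through a symmetric matrix with eigenvalues $M_{ii}^t-\alpha A_{kk}$ and $M_{ii}^t-\alpha L$. Both are nonnegative, and the first is the larger. The other subproblems contribute at most $(1-M_{ii}^t)X_k^t$ in norm. The rest of the gradient contributes at most

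$$\alpha\sum_{k'\ne k}|A_{kk'}|X_{k'}^t+\alpha(Ax^*)_k .$$

Hence $X^{t+1}\le(I-\alpha A)X^t+\alpha Ax^*$ entrywise. The matrix $I-\alpha A$ has nonnegative entries and $X^0=0$, so

$$x^*-X^t\ge(I-\alpha A)^tx^*.\tag{20}$$

Put $\phi_0=0$, and $\phi_k-\phi_{k-1}=n_j+1-l$ when $k$ is the $l$-th index of block $j$. Then $\phi_n\ge\frac12\sum_{j\le J}n_j^2$. The increments decrease within block $0$, so $\phi_k\ge\phi_n/2$ for $k\in\mathcal S$. For the vector $v_k=\phi_kx_k^*$ we have

$$(Av)_k=\frac L4x_k^*\big[(\phi_k-\phi_{k-1})-s_{k+1}^2(\phi_{k+1}-\phi_k)\big],$$

where the second term is absent for $k=n$. The bracket is at most $1$ if $l=n_j$. Otherwise it is at most $1+2(n_j-l)/n_j\le3$. Thus $Av\le\frac34Lx^*$.

We also have $x^*\ge v/\phi_n$ and $(I-\alpha A)x^*\le x^*$. Induction on $t$ gives

$$(I-\alpha A)^tx^*\ge\big(v-\tfrac34\alpha Lt\,x^*\big)/\phi_n .$$

For $t$ in the stated range, (17) gives $\frac34\alpha Lt\le\phi_n/4$. By (20), $x_k^*-X_k^t\ge x_k^*/4$ for all $k\in\mathcal S$. Since $\|U_k^T\theta_i^*\|=x_k^*$, (18) yields $r_t^2\ge2\epsilon^2$.

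**Part (b).** By (17), we may assume that the method uses exactly $t=\lfloor n/2\rfloor$ rounds. Take $d=2n+N(t+1)$. After seeing the queries of round $k$, choose $U_k$ orthogonal to $U_1,\dots,U_{k-1}$ and to all points queried so far. After seeing the output, choose $U_{t+1},\dots,U_n$ in the same way, and orthogonal also to the $N$ output vectors.

A query in round $k$ then has $x_{k'}=0$ for all $k'\ge k$. At such a point, $\partial g/\partial x_{k'}=0$ for $k'>k$. So the value and gradient of $f_i$ there depend only on $U_1,\dots,U_k$, and all answers are consistent with the final problem.

Every $k\in\mathcal S$ exceeds $t$, so the output has no component in the range of $U_k$. By (18), its squared error is at least $32\epsilon^2$. ∎

### D. Time Complexity

After one eigendecomposition of $\Delta$, a transfer costs $O(dN)$ per subproblem. With $m$ losses, a round of either method therefore costs $O(d(m+N))$ per subproblem, in the accounting of [1]. Rule (8) additionally solves one monotone scalar equation with at most $N$ terms per round.

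## V. Examples

### A. Upper Bounds and Actual Errors

Take $f_1(x)=x^2/4$, $f_2(x)=x^2/2$, $\alpha=1/4$, and $M^t_{ij}=1/2$ while transfer is on. Then $b_0=0$ and

$$\eta_1=(5+\sqrt{65})/16<7/8=\eta_2 ,$$

so the condition of [1] holds for every $T_0\ge1$.

From $\theta^0=(0,1)$, independent descent has error $(3/4)^t$. With transfer, the iteration matrix has positive entries. The first model therefore leaves its optimum, and after transfer stops it returns at the rate $(7/8)^t$. Transfer is slower for all large $t$. This is why the comparison after Theorem 1 takes the worst case over starting points.

### B. The Threshold for Useful Transfer

Consider quadratic subproblems with $b_0>0$ and a fixed matrix $M$ satisfying (2) with $\eta_1<\eta_2$. Put $\Delta=(I-M)/(\alpha L)$. The largest profile has $\eta_2=1-\alpha\sigma(0)$ and $\eta_1=1-\alpha\sigma(L)$, so the analysis of [1] uses only its two endpoints.

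By (2), we may take $b^2=Nb_0^2/(4\alpha L)$. Then (9), with $\beta=L$, gives a strict gain whenever the root-mean-square error satisfies

$$\frac{r_t}{\sqrt N}>b_0\sqrt{\frac2{\eta_2-\eta_1}} .$$

The last term of (3) can be of order $\sqrt N b_0$. In terms of $b_0$, that recursion therefore certifies a gain only above a level of order $b_0/(\eta_2-\eta_1)$.

The square-root dependence is sharp. On the path, take

$$\sigma(\beta)=\mu+(\nu-\mu)\beta/L,\qquad r_c=b\sqrt{L/(\nu-\mu)},$$

with $\mu<\nu\le L/500$. For $r\ge r_c$ we have $\xi(r)=\nu$. For $r\le r_c/2$, the inequality $\xi(r)\le\mu+\xi(r)r^2/r_c^2$ gives $\xi(r)\le4\mu/3$. By Theorems 2 and 3, when $2^{12}\epsilon\le r_c\le R$, the optimal number of rounds is

$$\Theta\Big(\sqrt{L/\nu}\,\ln\frac R{r_c}+\sqrt{L/\mu}\,\ln\frac{r_c}\epsilon\Big).$$

Algorithm 1 attains it with its default input.

### C. Pareto Multi-Task Learning with Two Losses

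Let $\ell_1,\ell_2$ be convex, $L$-smooth and twice continuously differentiable. Assume only that their sum is $\bar\mu$-strongly convex. Use the path graph of Section IV-C and the weighted sums

$$f_i=(1-\lambda_i)\ell_1+\lambda_i\ell_2,\qquad\lambda_i=(i-\tfrac12)/N .$$

Then $\nabla^2f_i\succeq\bar\mu\min\{\lambda_i,1-\lambda_i\}I$, and the usual condition number can grow linearly with $N$.

**Corollary 1.** *For the largest profile of this problem,*

$$\kappa(r)\le\frac{24L}{\bar\mu}\max\{1,b/r\}.$$

*Proof.* Let $\zeta_0=\frac14\min\{1,r/b\}$. We must show that $\xi(r)\ge\bar\mu\zeta_0/6$. If $N\zeta_0<1$, this follows from $\xi(r)\ge\mu\ge\bar\mu/(2N)$.

Otherwise let $h=\lfloor N\zeta_0\rfloor$ and $\zeta=h/N\in[\zeta_0/2,\zeta_0]$. Compare each of the first $h$ and last $h$ indices with the index $h$ places further inward. These inner indices are distinct because $h\le N/4$. By (16),

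$$\|v\|^2\le3\sum_{h<i\le N-h}\|v_i\|^2+2\zeta^2\|v\|_\Delta^2\le\frac3{\bar\mu\zeta}\,v^T\nabla^2F\,v+2\zeta^2\|v\|_\Delta^2 .$$

So $\sigma(\beta)\ge\bar\mu\zeta/3$ at $\beta=\frac23\bar\mu\zeta^3\le L$. There $\rho(\beta)\le\sqrt2\,b\zeta\le r$. Hence $\xi(r)\ge\bar\mu\zeta/3\ge\bar\mu\zeta_0/6$. ∎

Suppose that the minimizer is a $\Lambda$-Lipschitz function of $\lambda$, and that each model starts within $D$ of its optimum. We may take $b=\sqrt N\Lambda$ and $R=\sqrt ND$. For a root-mean-square accuracy $\varepsilon\le D$,

$$\mathcal C_p(\sqrt N\varepsilon,R)\le\Big(\frac{24L}{\bar\mu}\Big)^p\Big(\ln\frac D\varepsilon+\frac1p\Big(\frac\Lambda\varepsilon\Big)^p\Big).$$

Also $\rho(L)\le b\sqrt{24L/\bar\mu}$. After $t$ rounds, rule (8) with $\alpha=1/(2L)$ therefore has root-mean-square error $O(t^{-1})$. Algorithm 1 with its default input has error $O(t^{-2})$. The constants do not depend on $N$.

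Independent gradient descent has no such bound. Take $\ell_1(y,z)=z^2/2$ and $\ell_2(y,z)=(y^2+(z-1)^2)/2$, so that $L=\bar\mu=\Lambda=1$. Start every model at $(1,0)$, with $\alpha\le1/2$. Then

$$y_i^t=(1-\alpha\lambda_i)^t\ge\tfrac12\qquad\text{for all }i\le N/t .$$

For $1\le t\le N$ there are at least $N/(2t)$ such indices. The root-mean-square error is thus at least $(8t)^{-1/2}$ throughout this range. Here transfer improves the exponent of the actual error, on the same problem and from the same starting point.

## VI. Conclusion

The gain from parameter transfer is governed by the effective condition number $\kappa(r)$. MTGD with a self-terminating rule costs $\int\kappa(r)\,dr/r$ rounds, and accelerated transfer costs $\int\sqrt{\kappa(r)}\,dr/r$. On paths of any length, both are optimal up to absolute constants in the cost and in the accuracy. We have not tried to optimize these constants.

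The upper bounds hold on every graph. The lower bounds are proved only on paths, and Theorem 3(b) covers only deterministic methods in high dimension. We also leave open whether the additive term paid by the default input of Algorithm 1 can be removed when $R<\rho(L)$.
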